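# TIPPING POINTS AS INSTRUMENTS: GRAPH DISCOVERY FOR NETWORKED RESTLESS BANDITS WITH HIDDEN EXPOSURES

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked restless bandits with persistent nonlinear spillovers, existing graph-recovery guarantees require measurements of each arm's real-valued exposure. We ask what is lost when the learner sees only one noisy bit per arm and round. The answer changes abruptly when the loop gain, the persistence times the steepest slope of the link, crosses one. Consider $N$ arms, budget $M$, small exposure noise $\nu$, and target accuracy $\varepsilon$. Below the threshold, recovery takes order $(N/M)\varepsilon^{-2}$ rounds, even when $\nu=0$. Above it, if the steep region is reachable, recovery takes order $(N/M)(\log(1/\varepsilon)+\nu^2/\varepsilon^2)$ rounds. Both rates are tight up to a factor $\log N$, with no logarithmic gap in $\varepsilon$ or $\nu$. Deterministic exposures therefore allow exponentially fast recovery from noisy bits. With noisy exposures, the bits attain the optimal rate of a learner that measures exposures exactly. Our algorithm uses only on–off interventions, which it schedules so that the hidden dynamics first accumulate the estimation error and then amplify it.

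## 1 Introduction

Restless bandits model the allocation of a limited intervention budget among evolving arms (Whittle, 1988). Anonymous (2027) adds an unknown graph to this model. Intervening on one arm raises the *exposure* of others, and exposures carry over between rounds through a nonlinear link. That paper's algorithm, N-GDOI, estimates the graph with error of order $\nu/\sqrt n$ from $n$ informative transitions.

This guarantee assumes that exposures are observed. An outreach planner, however, may see whether a community met a weekly target and have no measurement of accumulated influence. A noisy bit appears to be a poor substitute. Its sampling noise does not shrink with $\nu$, which suggests that hiding exposures multiplies the sample size by $1/\nu^2$.

That calculation ignores a feature of the model: past exposure enters *inside* the link. Where the link is steep, as in social reinforcement (Centola, 2010), small differences in exposure grow from round to round. Identification theory often excludes this behavior through a stability assumption (Foster et al., 2020). Exploiting it is difficult, because the learner must hold an unobserved state in an unstable region using binary actions of unknown strength. We ask:

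> *Can the network's own feedback replace the instrument that measures exposures?*

We show that it can when a tipping zone is reachable, and that it cannot when the loop gain is below one. Our contributions are threefold:

- **Algorithm design.** *Integrate–Amplify–Read* (IAR) builds an integrator, an amplifier, and a digital readout from on–off interventions.
- **Recovery guarantees.** IAR needs order $(N/M)(\log(1/\varepsilon)+\nu^2/\varepsilon^2)\log N$ rounds. The bits may be arbitrarily weakly informative, which affects only the constant.
- **Lower bounds.** This rate is optimal up to $\log N$. Gain below one forces order $\varepsilon^{-2}$ rounds, and nonadaptive schedules need order $1/\varepsilon$ rounds at every gain.

## 2 Problem Formulation

**Arms and exposures.** We use the model of Anonymous (2027) with intervention-only signals. At round $t$, the learner chooses $a^t\in\{0,1\}^N$ with $\|a^t\|_1\le M$, and

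$$z_j^{t+1}=\sigma(\theta_j^t)+\nu\xi_j^{t+1},\qquad \theta_j^t=\alpha z_j^t+\langle P_{\cdot j},a^t\rangle. \tag{1}$$

The link $\sigma$ is increasing, $\alpha\in(0,1)$, and the innovations $\xi_j^t$ are i.i.d. We call $\theta_j^t$ the *predictor*, and $i$ a *parent* of $j$ if $P_{ij}>0$. Only $P$ is unknown.

**Observation protocol.** Exposures are hidden. The learner sees conditionally independent states $s_j^{t+1}\sim\mathrm{Bernoulli}(q(z_j^{t+1}))$, where $q$ is smooth and increasing.

**Loop gain.** Put $f=\alpha\sigma$. We assume that exposures recover when left alone: $f$ has exactly one fixed point $p$, and $f'(p)<1$. All arms start at the resting exposure $z_*=\sigma(p)$. The *loop gain* is

$$\kappa=\sup_{\theta\ge p}f'(\theta).$$

If $f'(\theta)>1$ at some $\theta>p$, the constant input $\theta-f(\theta)$ makes $\theta$ an unstable equilibrium, or tipping point.

**Graph class.** Graphs in $\mathcal P$ have in-degrees and out-degrees at most $d\le M$, and nonzero weights in $[w_{\min},w_{\max}]$. Every nonzero column $w$ satisfies $\max\{\|w\|_\infty,\|w\|_1/2\}\ge\tau$. Hence any split of a target's parents into two groups leaves one group with total weight at least $\tau$.

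An interval $[\theta_1,\theta_2]$ with $\theta_1>p$ is a *reachable tipping zone* if

$$f'>1\text{ on }[\theta_1,\theta_2],\qquad w_{\max}<\theta_2-\theta_1,\qquad \tau>\tau_0:=\max_{0\le\theta\le\theta_1}\bigl(\theta-f(\theta)\bigr). \tag{2}$$

Thus the parents can push the predictor into the steep region, and no single edge jumps across it. For every link with $\kappa>1$, condition (2) holds for classes with sufficiently weak and sufficiently many ties.

**Objective.** Let $T^\star(\varepsilon)$ be the least number of rounds in which some learner achieves $\max_{i,j}|\widehat P_{ij}-P_{ij}|\le\varepsilon$ with probability at least $0.9$, for every $P\in\mathcal P$. The regularity conditions of Appendix B apply throughout.

## 3 IAR Algorithm

A burn-in finds the support and estimates all weights to a small constant accuracy $r_0$. IAR then refines each nonzero column $w$ separately. Vectors below are indexed by that target's parents.

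Write $n=\lceil\log_2(1/r)\rceil$. A pair $(\widehat w,r)$ is *valid* if

$$\|\widehat w-w\|_\infty\le r\le r_0\qquad\text{and}\qquad \nu\le r\sqrt n.$$

Let $\mathcal U=\{u:\|u-\widehat w\|_\infty\le r\}$. The *nominal system* is (1) with weights $\widehat w$ and no noise.

**Resting and steering.** A *rest block* consists of $B$ rounds with no active parent, where $B$ is a constant. Call a set $G$ of parents *igniting* if $\sum_{k\in G}\widehat w_k\ge(\tau+\tau_0)/2$.

For a parent $i$ and an igniting set $G$, a *steering block* is the $B$-round schedule that the following rule generates in the nominal system. If $\alpha z\ge\theta_1$, activate nothing. Otherwise activate $i$, and add members of $G$ one at a time until the predictor reaches $\theta_1$ or none is left. In particular, $i$ is active whenever any parent is.

**Integrating and amplifying.** The *probe* $(i,G)$ is a fixed schedule with three phases.

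1. *Reset.* Play $C_2n$ rest blocks, for a large constant $C_2$. Then start a nominal path at $z_*$. Let $\Pi_t=\prod_{s<t}f'(\widehat\theta_s)$ be its cumulative multiplier, where $\widehat\theta_s$ are its predictors.
2. *Integrate.* Play $n$ blocks. Steer if the multiplier is at most one at the start of the block, and rest otherwise.
3. *Amplify.* Play steering blocks until the multiplier reaches $A=b/(nr)$, for a small constant $b$.

A probe takes $O(n)$ rounds. Let $\Phi_{i,G}(u)$ be its final exposure under weights $u$, without noise and starting from $z_*$.

**Reading.** The routine ZOOM follows each probe with a feedback rule that reads many digits of the final exposure (Theorem 2). It then fits $u\in\mathcal U$ to these readings. The routine AVERAGE repeats each probe $R$ times and fits $u\in\mathcal U$ to the mean final bit. Appendix C.4 specifies both fits.

With the constants $c_1,C_1$ of Theorem 3, define $r_\nu\in[0,r_0]$ by $r_\nu\sqrt{\log_2(1/r_\nu)}=4C_1\nu$, with $r_\nu=0$ if $\nu=0$.

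> **Algorithm 1** IAR: Integrate–Amplify–Read
>
> **Require:** accuracy $\varepsilon$, confidence $\delta$
>
> 1. Run the burn-in.
> 2. Divide the targets into batches of at most $\lfloor M/d\rfloor$ targets with disjoint parent sets.
> 3. For each batch, process its targets in parallel:
>    - Set $r\leftarrow r_0$ and $r_*\leftarrow\max\{\varepsilon,r_\nu\}$.
>    - While $r>r_*$, update $\widehat w$ by ZOOM and set $r\leftarrow\max\{r^{1+c_1/2},r_*\}$.
>    - If $\varepsilon<r_\nu$, update $\widehat w$ by AVERAGE with $R\asymp(r_\nu/\varepsilon)^2\log(N/\delta)$.

## 4 Theoretical Analysis

We first show that probes magnify weight errors, and then that the magnified errors can be read quickly. Together these facts give graph recovery. Theorems 1–3 assume a reachable tipping zone and a valid pair $(\widehat w,r)$.

**Probe sensitivity.** Below, $\partial_k$ denotes differentiation in $u_k$ with the schedule and noise held fixed.

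**Theorem 1** (Amplification of weight errors). *Fix $\delta_0\in(0,1/2]$, and choose $b$ and then $r_0$ small enough. Run probe $(i,G)$ from any exposure under weights $u\in\mathcal U$. Its final exposure always satisfies*

$$0\le\partial_kz_{\rm end}\le\partial_iz_{\rm end}\ \text{ for all }k,\qquad \partial_kz_{\rm end}=0\ \text{ for }k\notin G\cup\{i\}. \tag{3}$$

*With probability at least $1-\delta_0$,*

$$\partial_iz_{\rm end}\ge\frac cr,\qquad |z_{\rm end}-\Phi_{i,G}(u)|\le\zeta:=C\Bigl(r+\frac{\nu}{r\sqrt n}\Bigr). \tag{4}$$

*The function $\Phi_{i,G}$ also satisfies (3) and $\partial_i\Phi_{i,G}\ge c/r$.*

**Remark 1** (Role of integration). Amplification takes $n$ rounds but mainly magnifies the last few inputs preceding it. Used alone, it would lose a factor $\log(1/\nu)$. During integration, the signal grows like $n$ and the noise like $\sqrt n$, which recovers this factor.

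**Reading a hidden exposure.** Restarting the system for each digit would take order $m^2$ rounds to read $m$ digits. Feedback removes one factor.

**Theorem 2** (Linear-time readout). *There is a constant $K_0$ with the following property. Let $m\ge1$ and $\ell=2^{1-m}$. Suppose the learner is given $K_0$ successive runs of the nominal system, each starting within $\ell$ of an unknown $x^\star\in[0,2]$. Starting points may depend on earlier runs. Then a randomized rule using $O(m)$ rounds per run estimates $x^\star$ within $5\ell$, with probability at least $0.9$.*

**From readings to graph recovery.**

**Theorem 3** (Local refinement). *There are constants $c_1\in(0,1]$ and $C_1\ge1$ such that each statement below holds with probability at least $1-\delta$.*

*(a) In $O(n\log(1/\delta))$ rounds, ZOOM achieves $\ell_\infty$ error at most $C_1(r^{1+c_1}+\nu/\sqrt n)$.*

*(b) In $O(nR)$ rounds, AVERAGE achieves $\ell_\infty$ error at most $Cr\sqrt{\log(1/\delta)/R}$.*

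**Theorem 4** (Graph recovery from bits). *With a reachable tipping zone, IAR estimates every entry of $P$ within $\varepsilon$, with probability at least $1-\delta$, in at most*

$$C\,\frac NM\Bigl(\log\frac1\varepsilon+\frac{\nu^2}{\varepsilon^2}\Bigr)\log\frac N\delta$$

*rounds. Without such a zone, $C(N/M)\varepsilon^{-2}\log(N/\delta)$ rounds suffice for a simpler procedure.*

**Limits on every learner.**

**Theorem 5** (Lower bounds). *Suppose a $T$-round learner achieves accuracy $\varepsilon$ with probability at least $0.9$ on all of $\mathcal P$.*

*(a) $T\ge c(N/M)\log(1/\varepsilon)$.*

*(b) $T\ge c(N/M)\nu^2/\varepsilon^2$, even if the learner observes all exposures.*

*(c) If $\kappa<1$, then $T\ge c(N/M)\varepsilon^{-2}$.*

*(d) If the schedule is chosen independently of the observations, then $T\ge c/\varepsilon$.*

**Corollary 1** (Transition at unit gain). *Up to constants and a factor $\log N$,*

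$$T^\star(\varepsilon)\asymp\frac NM\times\begin{cases}\varepsilon^{-2},&\text{if }\kappa<1,\\[2pt] \log(1/\varepsilon)+\nu^2\varepsilon^{-2},&\text{if a tipping zone is reachable.}\end{cases}$$

**Remark 2** (Interpretation of the rates). For a fixed network with a reachable tipping zone, the optimal error after $T$ rounds is $e^{-\Theta(T)}+\Theta(\nu/\sqrt T)$. The term $\nu^2/\varepsilon^2$ dominates once $\varepsilon\le\nu/\sqrt{\log(1/\nu)}$. By Theorem 5(b), measuring exposures exactly then saves only a constant factor.

## 5 Worked Example

We report no simulations, but condition (2) can be checked by hand. Take $\alpha=0.8$ and $\sigma(u)=1/(1+e^{5.5-10u})$. Then $f'=8\sigma(1-\sigma)$, so $\kappa=2$ and $f'>1$ on $[0.38,0.72]$. The function $\theta-f(\theta)$ has a local maximum of about $0.257$ and a local minimum of about $0.043$. Hence $f$ has a single fixed point, which lies near $0.003$ and is stable.

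We may take $w_{\max}=0.33$ and $\tau=0.26$. A target then qualifies if it has one incoming weight of at least $0.26$, or total incoming weight of at least $0.52$. These scales are comparable to those used by Anonymous (2027), whose targets have up to four parents with weights in $[0.08,0.28]$. With the same link and graphs, any $\alpha<0.4$ gives $\kappa<1$ and forces order $\varepsilon^{-2}$ rounds.

## 6 Conclusion

A reachable tipping zone lets noisy bits identify a spillover graph at the rate of exact exposure measurements, apart from an unavoidable additive logarithm. Our results assume a known link and noise law, small exposure noise, and signals that do not depend on arm states. The rate remains undetermined when $\kappa=1$, and when $\kappa>1$ but (2) fails. The guarantees are statistical. Their constants grow with the number of probes, which is at most $d2^d$, and we do not claim that the readout rule is efficiently computable.

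## A Related Work

**Learning nonlinear networks.** The closest work is Anonymous (2027), which supplies the model and lists latent exposures as future work. Foster et al. (2020) and Mania et al. (2022) prove parametric rates for nonlinear systems with observed states. Vallarino (2026) and Anantharaman et al. (2026) study identifiability of nonlinear networks. Wang et al. (2003) identify linear systems through binary sensors. We know of no earlier result in which noisy bits from a hidden, bounded system match the fully observed rate uniformly as the process noise vanishes.

**Instability as a source of precision.** The general idea is old. Explosive autoregressions have exponentially accurate estimators, because their observed state grows without bound (Anderson, 1959). Hung (1995) studies unusually fast parameter estimation in chaotic systems, and bifurcations serve as physical amplifiers (Siddiqi et al., 2004). Daubechies & Yılmaz (2006) recover the unknown base of an expanding encoder with exponential precision, using a comparator whose errors are confined near its threshold. In our setting every bit can be nearly a fair coin, and the hidden state has its own noise.

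**Feedback coding and noisy search.** Repeatedly magnifying a residual error follows Schalkwijk & Kailath (1966) and multiscale phase estimation (Kitaev, 1995). Our use of posterior quantiles follows Horstein (1963) and Burnashev & Zigangirov (1974). Stabilization over a noisy channel normally requires capacity above the expansion rate (Sahai & Mitter, 2006). Theorem 2 needs no such condition, because the learner can pause expansion while it collects evidence.

## B Notation and Assumptions

**Assumption 1** (Regularity). *The link $\sigma:\mathbb R\to(0,1)$ is $C^2$ with $\sigma'>0$. The response $q:[0,2]\to(0,1)$ is $C^1$ with $q'>0$. The innovations have mean zero and a density $\varphi$ supported in $[-1,1]$. This density has finite Fisher information, meaning $\sqrt\varphi\in H^1(\mathbb R)$.*

**Assumption 2** (Parameter ranges). *We have $1\le d\le M<N$, $0<w_{\min}<w_{\max}$, and $0\le\tau<\max\{1,d/2\}w_{\max}$. Moreover $\delta\le1/2$, $\varepsilon\le\varepsilon_0$, and $0\le\nu\le\nu_0$, for small constants $\varepsilon_0$ and $\nu_0\le\sigma(0)$.*

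Exposures therefore stay in $[0,2]$, and predictors stay in a fixed compact interval. On that interval, $f'$ is bounded above and away from zero, and $\log f'$ is Lipschitz.

Positive constants $c,C$ may change between lines. They depend only on $\sigma,\alpha,q,\varphi,d,w_{\min},w_{\max},\tau$, and the zone. We choose $B$ and $K_0$ first, then $\delta_0=1/(20K_0)$, then $b,c_1,C_1$, then $r_0$, and finally $\nu_0$ and $\varepsilon_0$. Shrinking $r_0$ or $\nu_0$ does not affect earlier constants.

## C Proofs of the Main Theoretical Results

### C.1 Blocks and Separation

**Lemma 1** (Blocks). *There are constants $B$ and $\Delta\in(0,1]$ such that:*

*(a) For every noise realization, a rest block has derivative at most $1/2$ in the initial exposure. After $k$ rest blocks, $|z-z_*|\le2^{1-k}+C\nu$.*

*(b) Under (2), a steering block computed from any $z\in[0,2]$ activates $i$ at least once. With its schedule fixed, its nominal derivative is at least $2$ at every exposure within $\Delta$ of $z$.*

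*Proof.* (a) The map $f$ is bounded and increasing and has one fixed point. Its iterates therefore converge to $p$ uniformly on compact sets. Since $f'(p)<1$, the noiseless block derivative is at most $1/4$ for all large $B$. For fixed $B$, continuity gives the bound $1/2$ when $\nu_0$ is small. A block moves $z_*$ by at most $C\nu$, and iteration gives the second claim.

(b) Take $r_0$ small enough that every $\widehat w_k$ lies in $(0,\theta_2-\theta_1)$. If the rule adds parents and reaches $\theta_1$, it then stops inside the zone. Let $\theta$ be the current nominal predictor.

- Suppose $\theta<\theta_1$. Then $f(\theta)<\theta_1$. The next predictor is either in the zone or at least $f(\theta)+(\tau+\tau_0)/2\ge\theta+c$.
- Suppose $\theta\ge\theta_1$ and $f(\theta)\ge\theta_1$. The next predictor is $f(\theta)\in[\theta_1,\theta-c]$.
- Suppose $\theta\ge\theta_1>f(\theta)$. Since $f(\theta)+\tau_0\ge f(\theta_1)+\tau_0\ge\theta_1$, the next predictor is in the zone.

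The predictor thus enters the zone within a bounded number of rounds and stays there. For large $B$, the derivative at $z$ is at least $4$. Second derivatives of block maps are uniformly bounded, which gives $\Delta$. A block that never activates $i$ would be a rest block, contradicting (a). □

**Lemma 2** (Separation). *Suppose that, for every probe, $H_{i,G}:\mathcal U\to\mathbb R$ is $C^1$, satisfies (3), and has $\partial_iH_{i,G}\ge h>0$. Then, for $u,u'\in\mathcal U$,*

$$\max_{i,G}|H_{i,G}(u)-H_{i,G}(u')|\ge\frac h{2d}\|u-u'\|_\infty.$$

*Proof.* Put $v=u-u'$. One of the sets $\{k:v_k\ge0\}$ and $\{k:v_k<0\}$ has true weight at least $\tau$. Call it $G$. It is igniting when $dr_0\le(\tau-\tau_0)/2$. Integrating along the segment gives, for each $i$,

$$H_{i,G}(u)-H_{i,G}(u')=h_iv_i+\sum_{k\in G\setminus\{i\}}h_kv_k,\qquad 0\le h_k\le h_i,\quad h_i\ge h.$$

If some $i\in G$ has $|v_i|\ge\|v\|_\infty/(2d)$, use that $i$. All terms have the same sign, so the claim follows. Otherwise choose $i$ with $|v_i|=\|v\|_\infty$. The sum over $G$ is then at most half of the first term in absolute value. □

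### C.2 Proof of Theorem 1

**Multiplier profile.** Count time from the end of the reset, and let $L$ be the number of remaining rounds. By Lemma 1, steering blocks multiply $\Pi_t$ by a factor in $[2,C]$, and rest blocks by a factor in $[1/C,1/2]$. During integration, therefore, $\Pi_t\asymp1$ and at least $cn$ blocks steer. During amplification, $\Pi_t$ grows geometrically. For small $r_0$ we have $n\le A\le1/r$, so

$$L\le Cn,\qquad \Pi_L\asymp A,\qquad \sum_{t\le L}\Pi_t\le CA,\qquad \sum_{t\le L}(\Pi_t^{-1}+\Pi_t^{-2})\le Cn. \tag{5}$$

These constants do not depend on $b$ or $C_2$. Choose $C_2\ge2$ so large that the whole probe is a $1/2$-contraction in the initial exposure, for every noise realization. This is possible because its derivative is at most $2^{-C_2n}C^L$.

**A perturbation bound.** Let $y_t$ be a noiseless reference path from $z_*$ with weights $u^0$. Suppose its cumulative multipliers $\Pi'_t$ are within a factor two of $\Pi_t$. Let $z_t$ be the path with weights $u$ and noise, and put $e_t=z_t-y_t$. Taylor's theorem gives

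$$e_{t+1}=\frac{\Pi'_{t+1}}{\Pi'_t}e_t+\nu\xi_{t+1}+O\bigl(\|u-u^0\|_\infty+e_t^2\bigr).$$

Divide by $\Pi'_{t+1}$ and sum. By (5),

$$\frac{|e_t|}{\Pi'_t}\le U+C\sum_{s<t}\Pi_s\Bigl(\frac{e_s}{\Pi'_s}\Bigr)^2,\qquad U:=|e_0|+Cn\|u-u^0\|_\infty+\max_{t\le L}\Bigl|\sum_{s=1}^t\frac{\nu\xi_s}{\Pi'_s}\Bigr|.$$

If $UA$ is below a small constant, induction on $t$ yields

$$|e_t|\le2U\Pi'_t\qquad(t\le L), \tag{6}$$

because the quadratic term is at most $CU^2A\le U$.

The reset ensures $|e_0|\le2r^2+C\nu$. Put $K=\sqrt{2/\delta_0}$. By Kolmogorov's inequality and (5), the maximum in $U$ is at most $CK\nu\sqrt n$, except with probability $\delta_0/2$.

**Comparison with the nominal path.** Take $u^0=\widehat w$. Validity gives $U\le CKnr$, so $UA\le CKb$, and (6) applies for small $b$. The predictor deviations sum to at most $CKb+CLr$. Since $\log f'$ is Lipschitz, the actual multipliers $\widetilde\Pi_t$ are within a factor two of $\Pi_t$ once $b$ and $r_0$ are small. For the noiseless path from $z_*$, this conclusion is deterministic.

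The chain rule gives

$$\partial_kz_{\rm end}=\frac1\alpha\sum_{t<L}a_k^t\,\frac{\widetilde\Pi_L}{\widetilde\Pi_t}. \tag{7}$$

This proves (3), since $0\le a_k^t\le a_i^t$ and only $G\cup\{i\}$ is ever active. The $cn$ activations of $i$ during integration give $\partial_iz_{\rm end}\ge cnA=cb/r$. Both conclusions also apply to $\Phi_{i,G}$.

**Comparison with the noiseless path.** We may now use the noiseless path with $u^0=u$ as the reference. Except with a further probability $\delta_0/2$, we have $U\le C(r^2+K\nu\sqrt n)$, and again $UA\le CKb$. Then (6) gives $|z_{\rm end}-\Phi_{i,G}(u)|\le CAU\le\zeta$. □

### C.3 Proof of Theorem 2

Divide $[0,2]$ into $2^m$ cells of length $\ell$, and use any fixed pair $(i,G)$ for steering. Let $\lambda\in(0,1)$ be a lower bound on all block derivatives. Choose a constant $\beta\in(0,1/8)$ such that

$$(1-4\beta)\log2+4\beta\log\lambda\ge\tfrac12\log2. \tag{8}$$

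**Guessing under a prior.** Let the initial exposure $X$ have any finitely supported prior. Let $\Psi$ be the increasing map from initial to current exposure. It is known, because it depends only on past actions. Repeat the following step, using the posterior given the bits retained so far.

If some cell has posterior mass above $\beta$, stop and name it. Otherwise choose an interval $J$ of consecutive cells so that the masses to its left and right both lie in $[\beta,2\beta]$.

- *Expand* if $|\Psi(J)|\le\Delta$. Play a steering block computed from a point of $\Psi(J)$, and discard its bits.
- *Read* if $|\Psi(J)|>\Delta$. Rest for one round and retain the bit.

At a reading step, the bit's conditional means on the two sides of $J$ differ by at least a constant. Each side has mass at least $\beta$. By Pinsker's inequality, the conditional mutual information between the bit and the cell of $X$ is at least a constant. That cell has entropy at most $m\log2$, so

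$$\mathbb E[\#\text{reads}]\le Cm.$$

To count expansions, let $Y=\log|\Psi(\text{cell of }X)|$. Initially $Y=\log\ell$, and always $Y\le\log2$. An expansion at least doubles the image of every cell in $J$, and $J$ has posterior mass at least $1-4\beta$. By (8), it raises $Y$ by at least $\frac12\log2$ in conditional expectation. A read lowers $Y$ by at most $C$. Summing over any finite number of steps and passing to the limit gives

$$\tfrac12\log2\cdot\mathbb E[\#\text{expansions}]\le m\log2+C\,\mathbb E[\#\text{reads}]\le Cm.$$

By Markov's inequality, the rule stops within $Cm$ rounds with probability at least $1/2$. Truncate it there. When it stops, its answer has posterior probability above $\beta$. It is therefore correct with probability at least $\beta/2$.

**Removing the prior.** There are finitely many deterministic rules that use $Cm$ rounds and name a cell. The bound above holds for every finitely supported prior. The minimax theorem thus gives a mixture of these rules that succeeds with probability at least $\beta/2$ for every $X\in[0,2]$.

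**Comparing with a cell.** Given a cell $[y,y+\ell]$, expand its image as above until it is longer than $\Delta$. This takes at most $m$ blocks. Then rest for one round and read the bit. By monotonicity, there are known numbers $q_-$ and $q_+\ge q_-+c$ such that the bit's mean is at most $q_-$ if $X\le y$, and at least $q_+$ if $X\ge y+\ell$.

**Verifying guesses.** Make a constant number of guesses, enough that one is correct with probability at least $0.95$. For each named cell $[x,x+\ell]$, run comparisons with $[x-3\ell,x-2\ell]$ and $[x+3\ell,x+4\ell]$, omitting either if it falls outside $[0,2]$. Repeat each comparison a constant number of times. Accept $x$ if the first empirical mean exceeds its midpoint $(q_-+q_+)/2$ and the second falls below its midpoint.

All starting points are within $\ell$ of $x^\star$. For a correct guess, they all lie in $[x-2\ell,x+3\ell]$. If instead $|x-x^\star|>5\ell$, they all lie below $x-3\ell$ or all lie above $x+4\ell$. By Azuma's inequality, with probability at least $0.95$ every guess of the first kind is accepted and every guess of the second kind is rejected. Return any accepted $x$. □

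### C.4 Proof of Theorem 3

**(a) ZOOM.** Let $m$ be the largest integer with $m\le c_1n$ and $\ell=2^{1-m}\ge\zeta$. For small $r_0$, no such $m\ge1$ exists only if $\zeta>1$. In that case $\widehat w$ already meets the claimed bound for large $C_1$. Otherwise,

$$\ell\le C\Bigl(r^{c_1}+\frac\nu{r\sqrt n}\Bigr).$$

An *attempt* applies Theorem 2, playing probe $(i,G)$ before each of its $K_0$ runs. By Theorem 1 with $\delta_0=1/(20K_0)$, all runs start within $\ell$ of $\Phi_{i,G}(w)$, except with probability $0.05$.

From the same start and under the same actions, the real and nominal exposures differ by at most $C^m(r+\nu)$ during a run. Their bits can therefore be coupled to agree throughout the run, except with probability $C^m(r+\nu)$ for a larger $C$. Since $\nu\le r\sqrt n$, this is at most $\sqrt r$ for small $c_1$ and $r_0$.

Given the past, each attempt is thus accurate within $5\ell$ with probability at least $0.85-K_0\sqrt r\ge3/4$. Let $y_{i,G}$ be the median of $C\log(1/\delta)$ attempts. With probability at least $1-\delta$, every median is accurate within $5\ell$. Return

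$$\widehat w'\in\arg\min_{u\in\mathcal U}\max_{i,G}|\Phi_{i,G}(u)-y_{i,G}|. \tag{9}$$

Since $w\in\mathcal U$, we have $|\Phi_{i,G}(\widehat w')-\Phi_{i,G}(w)|\le10\ell$ for every probe. Lemma 2 with $h=c/r$ gives $\|\widehat w'-w\|_\infty\le Cr\ell$, as claimed.

**(b) AVERAGE.** Play probe $(i,G)$ consecutively $R$ times, and let $y_{i,G}$ be the mean of the final bits. Let $\mu_{i,G}(u)$ be its expectation under weights $u$, with noise, starting from $z_*$.

Formula (7) extends over the repeated schedule. Earlier repetitions add nonnegative terms with the same ordering. Since $q'\ge c$ and (4) holds with probability at least $1/2$ in each repetition, $\mu_{i,G}$ satisfies (3) and $\partial_i\mu_{i,G}\ge c/r$.

Each probe is a $1/2$-contraction. Changing the initial exposure, or all innovations in one repetition, therefore changes the average of $q(z_{\rm end})$ by at most $C/R$. Apply McDiarmid's inequality to this average, and Hoeffding's inequality to the bits given the exposures. With probability at least $1-\delta$, every probe satisfies

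$$|y_{i,G}-\mu_{i,G}(w)|\le C\sqrt{\log(1/\delta)/R}. \tag{10}$$

Use (9) with $\mu$ in place of $\Phi$, and apply Lemma 2. □

### C.5 Proof of Theorem 4

**Burn-in.** A trial consists of $k_0$ rest blocks followed by one round that activates a uniformly random set of $\lceil c'M\rceil$ arms. Condition on the past and on $i$ being selected. Another parent of $j$ is selected with probability at most $dc'$. By Lemma 1(a), the mean of the next bit of $j$ is within

$$dc'+C(2^{-k_0}+\nu)$$

of $q(\sigma(p+P_{ij}))$. The latter function of $P_{ij}$ has derivative at least $c$. Choose $c'$, $k_0$, and $\nu_0$ so that the bias is a small multiple of $r_0$.

By the Chernoff and Azuma inequalities, $C(N/M)\log(N/\delta)$ trials estimate all entries within $r_0$, with probability at least $1-\delta/2$. As $r_0<w_{\min}/2$, thresholding recovers the support.

**Refining one column.** Put $\delta'=\delta/(2N)$. Let $r_0>r_1>\dots>r_{k_*}=r_*$ be the radii in Algorithm 1. The function $r\sqrt{\log_2(1/r)}$ increases on $(0,r_0]$, so each radius satisfies

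$$r_k\sqrt{\log_2(1/r_k)}\ge4C_1\nu.$$

In particular, the noise condition for validity holds. Write $n_k=\lceil\log_2(1/r_k)\rceil$. Since $\log_2(1/r_{k+1})\le2n_k$, we get $C_1\nu/\sqrt{n_k}\le r_{k+1}/2$. For small $r_0$, also $C_1r_k^{1+c_1}\le r_{k+1}/2$. Theorem 3(a) therefore carries validity from each stage to the next.

Give stage $k<k_*$ failure probability $\delta'2^{-(k_*-k)-1}$. We have $n_k\le C(1+c_1/2)^{-(k_*-k)}\log(1/r_*)$, so the total cost is

$$C\sum_{k<k_*}n_k\bigl(\log(1/\delta')+k_*-k\bigr)\le C\log(1/\varepsilon)\log(1/\delta').$$

If $\varepsilon<r_\nu$, apply Theorem 3(b) with failure probability $\delta'/2$. Since $nr_\nu^2\asymp\nu^2$, it reaches accuracy $\varepsilon$ in $C\nu^2\varepsilon^{-2}\log(1/\delta')$ further rounds.

**Scheduling.** Each target shares a parent with at most $d(d-1)$ others. Color the targets with $d^2$ colors so that targets of one color have disjoint parent sets. Splitting the color classes gives at most $N/\lfloor M/d\rfloor+d^2=O(N/M)$ batches. Procedures within a batch do not interfere and respect the budget. A union bound completes the first claim. If a failure makes a step infeasible or overruns its time bound, the learner stops.

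**Without a tipping zone.** Use the same burn-in and batches. For each parent $i$, repeat a constant number of rest blocks followed by one activation of $i$ alone. With enough rest blocks, this schedule is a $1/2$-contraction, so (10) holds. Its mean response depends only on $w_i$ and has derivative at least $c$. Thus $C\varepsilon^{-2}\log(N/\delta)$ repetitions suffice. □

### C.6 Proof of Theorem 5

**Two graphs.** Let $P$ consist of $N'=\lfloor N/(d+1)\rfloor$ disjoint stars, each with $d$ parents and one target. Give all edges a common weight slightly below $w_{\max}$, so that $P\in\mathcal P$.

Call a round *active* for a star if one of its parents is activated. Under $P$, some star has at most $MT/N'$ active rounds in expectation. Obtain $P'\in\mathcal P$ by raising one of its weights by $3\varepsilon$.

Stop the learner just before this star would exceed $k=\lfloor10MT/N'\rfloor$ active rounds. Consider the event that the learner is never stopped and returns an estimate within $\varepsilon$ of $P$. It has probability at least $0.8$ under $P$, by Markov's inequality, and at most $0.1$ under $P'$. The stopped experiments are therefore at total variation distance at least $0.7$. For (a)–(c), it suffices to bound $k$ from below.

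Reveal all innovations and the learner's random seed, whose laws do not depend on the graph. Let $e_t$ be the difference between the target's exposures under $P'$ and $P$, for the same actions and innovations. The chain rule for relative entropy gives

$$\mathrm{KL}\le C\,\mathbb E\sum_te_t^2. \tag{11}$$

By Pinsker's inequality, the left side is at least a constant.

**(a)** An active round changes $|e|$ to at most $C(|e|+\varepsilon)$. By Lemma 1(a), $t$ consecutive inactive rounds multiply $|e|$ by at most $C2^{-t/B}$. Hence $\sum_te_t^2\le C^{k+1}\varepsilon^2$, which forces $k\ge c\log(1/\varepsilon)$.

**(b)** Assume $\nu>0$, and reveal the exposures instead of the innovations. The conditional laws differ only in active rounds, by a shift of at most $C\varepsilon$. Since $\sqrt\varphi\in H^1$, the Hellinger affinity of each such round is at least $1-C\varepsilon^2/\nu^2$. Backward induction over the at most $k$ active rounds gives total affinity at least $1-Ck\varepsilon^2/\nu^2$. Total variation is then at most $C\sqrt k\,\varepsilon/\nu$, so $k\ge c\nu^2/\varepsilon^2$.

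**(c)** Choose $\kappa'<1$ and $h>0$ with $f'\le\kappa'$ on $[p-h,\infty)$. If $\nu_0\le(1-\kappa')h$, all predictors stay in this interval. Thus

$$|e_{t+1}|\le\kappa'|e_t|+C\varepsilon\,\mathbf 1\{t\text{ is active}\}.$$

Young's convolution inequality gives $\sum_te_t^2\le Ck\varepsilon^2$, and (11) forces $k\ge c\varepsilon^{-2}$.

**(d)** Vary one weight over a grid of order $1/\varepsilon$ admissible values with spacing $3\varepsilon$. For a fixed schedule and fixed innovations, each exposure is nondecreasing in this weight and lies in $[0,2]$. At each round, its squared increments along the grid therefore sum to at most $4$.

The schedule has the same law at every grid point. Summing (11) over adjacent pairs, now without stopping, shows that some pair has relative entropy at most $CT\varepsilon$. The learner distinguishes this pair, so $T\ge c/\varepsilon$. □

Corollary 1 follows from Theorem 4 with $\delta=0.1$ and Theorem 5(a)–(c).
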